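# FEATURE SELECTION IN GRAPH CONTRASTIVE LEARNING WITH ARBITRARY ENCODERS: SPARSE FEATURES WIN AND MINHASH IS STABLEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph contrastive learning (GCL) trains an encoder to agree on two views of a node's neighborhood. Existing accounts of which features it selects either fix a shallow architecture or predict that the most correlated features win. We characterize the near-minimizers of the population loss over all measurable encoders with non-negative or softmax outputs, in a sparse coding model with nonlinear mixing. They represent the sparse features of highest neighborhood visibility. They suppress all other features, including dense Gaussian features that are more strongly correlated across views. A non-negative encoder recovers the relevant sparse code up to a permutation, and a softmax encoder computes a MinHash of it. The second result rests on a new extremal theorem for arbitrary product spaces. If no single input variable lets one guess a function's value with non-negligible probability, then the function's noise stability is at most $\gamma/(2-\gamma)+o(1)$. MinHash attains this bound, and every function that nearly attains it is close to a MinHash.

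## 1 INTRODUCTION

In GCL, a feature can help two views agree only if it is shared across the neighborhood. Building on Wen & Li (2021), Anonymous (2027) study this effect for two disjoint neighborhoods and two groups of sparse features. In group $r$, a fraction $\rho_r$ of the $K$ neighbors share a fraction $\alpha_r$ of a node's active features. They argue that a one-layer network with mean aggregation learns the group with larger $\alpha_r\rho_r^2$. They then apply this principle empirically to deep encoders.

For expressive encoders, the available theory points elsewhere. Unconstrained minimizers of the spectral contrastive loss span the top eigenfunctions of the positive-pair operator (HaoChen et al., 2021). A dense nuisance that is nearly constant on neighborhoods therefore displaces every sparse feature. More generally, a small contrastive loss need not give a useful representation without assumptions on the function class (Saunshi et al., 2022). It is thus unclear whether sparse feature selection comes from the objective or from the shallow model. We ask:

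*When the encoder can compute any function of the neighborhood, which latent features must it represent, and in what form?*

### 1.1 Major Contributions

We restrict only the range of the encoder's output. Its depth, aggregation rule and hidden widths are arbitrary.

**A sharp noise stability theorem.** Let $h$ be a function of independent variables, no one of which allows $h$ to be guessed with probability above $\delta$. Keep each variable with probability $\gamma$ and resample the rest. We prove that $h$ is unchanged with probability at most $\gamma/(2-\gamma)+O(1/\sqrt{\log(1/\delta)})$, and that all near-extremizers are close to MinHash functions. The bound does not depend on the number of variables, their alphabets or their distributions.

**Feature selection for every architecture.** We find the asymptotically optimal InfoNCE loss of softmax encoders and the asymptotically optimal spectral loss of non-negative encoders. In both cases we identify the near-minimizers. Sparse groups are ranked by the *visibility* $\beta_r=1-(1-\alpha_r)^{\rho_rK}$. Dense Gaussian features are suppressed at every fixed correlation below one.

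**Optimal downstream error.** For random linear tasks, a linear probe on a near-optimal non-negative encoder asymptotically attains the Bayes error. This error decays exponentially in $\rho_1K$.

These results concern population losses. They apply to any training method that reaches a near-optimal loss, but we do not prove that stochastic gradient descent does so.

### 1.2 Other related work

**Identifiability and Feature Learning.** Zimmermann et al. (2021) and von Kügelgen et al. (2021) identify continuous latents under nonlinear mixing, up to orthogonal or invertible maps. Liao et al. (2026) analyze contrastive training under sparse coding for a specific architecture. Wang et al. (2024) introduce non-negative contrastive learning and identify its minimizer when there is one output per latent class. There, non-negativity costs nothing in loss and removes a rotation. In our setting it also changes which subspace is learned.

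**Noise Stability and Hashing.** Majority is Stablest (Mossel et al., 2010) requires influences that are small in terms of the least atom probability. Khot et al. (2018) and Keevash et al. (2024) show that a stable small set in a sparse space has local structure. A single small set can retain a $\gamma$ fraction of its mass under noise, so bounding the cells of a partition separately cannot improve on $\gamma$.

MinHash is due to Broder (1997). The closest result to ours is that of Bavarian et al. (2016), who prove the bound $\gamma/(2-\gamma)$ for strategies *required to output an element of their input set*. Moulton & Jiang (2018) work under the same requirement. We allow arbitrary outputs and arbitrary product spaces, and we characterize near-equality. Chierichetti et al. (2017) bound the worst-case distortion of hash families. Ahle & Knudsen (2020) optimize similarity-search exponents, a criterion for which MinHash is not optimal.

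## 2 PROBLEM FORMULATION: GRAPH CONTRASTIVE LEARNING

**Views.** An anchor node has two disjoint sets of $K$ nearby nodes, at any number of hops. The views $\mathcal G^A,\mathcal G^B$ consist of the feature vectors of these sets and any wiring within each set. We omit the anchor, since an unrestricted encoder that saw it twice could simply hash it. A negative view $\mathcal G^-$ is an independent copy of $\mathcal G^B$.

**Encoders.** An encoder is a measurable map $f$ from views to $\mathbb R^m$ with $\mathbb E\|f\|^2<\infty$. It is *non-negative* if $f\ge0$, as after a ReLU. It is a *softmax encoder* if it takes values in the closed probability simplex. Its agreement is $\mathrm{Ag}(f)=\mathbb E\langle f(\mathcal G^A),f(\mathcal G^B)\rangle$.

**Objectives.** The spectral loss is
$$\mathcal L_{\rm sp}(f)=-2\,\mathrm{Ag}(f)+\mathbb E\langle f(\mathcal G^A),f(\mathcal G^-)\rangle^2 .$$
Write $f^A=f(\mathcal G^A)$ and $f^{(0)}=f(\mathcal G^B)$, and let $f^{(1)},\dots,f^{(N)}$ encode independent negative views. Up to an additive constant, the temperature-scaled InfoNCE loss (van den Oord et al., 2018) is
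$$\mathcal L_{\rm nce}(f)=-\tau\,\mathbb E\log\frac{e^{\langle f^A,f^{(0)}\rangle/\tau}}{\frac1{N+1}\sum_{i=0}^Ne^{\langle f^A,f^{(i)}\rangle/\tau}} .$$

**Codes and noise stability.** Let $X=(X_1,\dots,X_n)$ have independent, finitely valued coordinates. A *code* is a map $F$ into $\{y\in[0,1]^m:\sum_by_b\le1\}$. A function $h$ with values in $[m]$ corresponds to the code $e_h$. The *cell masses* of $F$ are $\pi_b=\mathbb EF_b$.

Obtain $X'$ by independently keeping each coordinate with probability $\gamma$ and resampling it otherwise. Define
$$\mathrm{Stab}_\gamma(F)=\mathbb E\langle F(X),F(X')\rangle,\qquad \mathrm{Guess}(F)=\max_i\ \mathbb E\max_b\mathbb E[F_b\mid X_i],\qquad J(\gamma)=\frac{\gamma}{2-\gamma}.$$

A *MinHash* is given by an ordered list of *items*, which are events $\{X_i=x\}$, and a label in $[m]$ for each item. It outputs $e_b$, where $b$ is the label of the first item that occurs. It outputs $0$ if no item occurs.

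## 3 THEORETICAL FEATURE SELECTION AND DOWNSTREAM ANALYSIS

### 3.1 Main Theoretical Insights

**(I1) Sparse features displace dense ones.** Non-negative outputs can separate negative pairs only by being small most of the time. A rare Gaussian event is unlikely to recur in the other view, whereas a rare sparse feature recurs with constant probability.

**(I2) Stable codes select an item.** An unguessable label can recur only if a particular part of the input survives. The most stable way to choose that part is a fixed priority order (Theorems 3.1 and 3.2).

**(I3) Visibility ranks the sparse features.** An expressive encoder can discard uncorrelated neighbors. What matters is the chance that a shared feature appears at least once among the others (Theorems 3.2–3.4).

### 3.2 Data Model

**Sparse coding.** Node $u$ has sparse codes $z_u^1\in\{0,1\}^d$ and $z_u^2\in\{0,1\}^{d'}$, and a dense latent $\xi_u\in\mathbb R^{d_0}$. We observe $x_u=\Phi(z_u^1,z_u^2,\xi_u)$. The measurable map $\Phi$ is arbitrary, except that $z^1_u$ must be a measurable function of $x_u$. This condition is used only to show that the optimal losses are attainable.

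**Neighborhood correlation.** We use a generative version of the overlap condition of Anonymous (2027). Let $p=s/d$.

**Assumption 3.1.** *The anchor has a pool $U=(U^1,U^2)$ of i.i.d. Bernoulli$(p)$ coordinates and a vector $\xi\sim\mathcal N(0,I_{d_0})$. In each view, and for each $r\in\{1,2\}$, a uniformly random set of $\rho_rK$ nodes is correlated for group $r$.*

- *If $u$ is correlated, $z_u^r$ keeps each active coordinate of $U^r$ with probability $\alpha_r$.*
- *Otherwise, $z_u^r$ has i.i.d. Bernoulli$(\alpha_rp)$ coordinates.*
- *For every node, $\xi_u=\xi+\mathcal N(0,\sigma^2I_{d_0})$.*

*All these random choices, and the identically distributed wirings of the two views, are independent.*

Two correlated nodes thus share, on average, an $\alpha_r$ fraction of their active features. Put
$$\beta_r=1-(1-\alpha_r)^{\rho_rK},\qquad \kappa=\frac K{K+\sigma^2},\qquad \vartheta=\frac{1-\kappa}{1+\kappa}.$$
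Here $\kappa$ is the correlation between the two views' averaged dense features. We assume $\beta_1>\beta_2$ and $\rho_1K\ge2$. We allow $\kappa>\beta_1$.

The *visible code* of a view is $a=(a^1,a^2)$, where $a^r$ is the coordinatewise maximum of $z_u^r$ over the nodes correlated for group $r$. The encoder is not told which nodes these are.

We fix $\alpha_r\in(0,1)$, $\rho_r$, $K$ and $\sigma>0$. We let $d\to\infty$ with $s\to\infty$ and $s=d^{o(1)}$, which includes $s=\log\log d$. The parameters $d'$, $d_0$ and $\Phi$ may vary arbitrarily, and no constant depends on them.

### 3.3 Formal Theoretical Results

**Theorem 3.1 (MinHash is Stablest).**

*(a) There is an absolute constant $C$ such that, for all $\gamma\in(0,1)$ and $\delta\in(0,\frac12]$, every code with $\mathrm{Guess}(F)\le\delta$ satisfies*
$$\mathrm{Stab}_\gamma(F)\le\frac\gamma{2-\gamma}+\frac C{\sqrt{\log(1/\delta)}} .$$

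*(b) Fix $\gamma\in(0,1)$. Take any sequence of codes, on any product spaces, with $\mathrm{Guess}(F)\to0$ and $\mathrm{Stab}_\gamma(F)\to J(\gamma)$. Then there are MinHashes $H$, whose items have uniformly vanishing probabilities, with $\mathbb E\|F-H\|^2\to0$.*

The constant $J(\gamma)$ is sharp. Let $X_i\sim\mathrm{Bernoulli}(n^{-1/2})$ and output the first $i$ with $X_i=1$. Then $\mathrm{Guess}\le2n^{-1/2}$ and the stability tends to $J(\gamma)$. By contrast, $h(X)=X_1$ has stability at least $\gamma$, however small its cells. So $J(\gamma)$ is the exact threshold above which a function must be partly predictable from one variable.

**Theorem 3.2 (Softmax encoders).** *Under Assumption 3.1, let $m\ge d$ and $\tau\to0$, with $N\ge e^{1/\tau}$ and $p\le e^{-1/\tau}$. Then the infimum of $\mathcal L_{\rm nce}$ over softmax encoders tends to $-J(\beta_1)$. If softmax encoders satisfy $\mathcal L_{\rm nce}(f)\to-J(\beta_1)$, then $\|\mathbb Ef\|\to0$ and*
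$$\mathbb E\|f(\mathcal G^A)-H(a^1)\|^2\to0$$
*for MinHashes $H$ whose items all have the form $\{a^1_j=1\}$.*

For example, $\tau=2/\log d$ and $N=d$ are admissible. The encoder ranks the features of group 1 and reports a label of the first visible one. Its output is asymptotically independent of group 2 and of the dense latents.

**Theorem 3.3 (Non-negative encoders).** *Under Assumption 3.1, let $m=d$. The infimum of $\mathcal L_{\rm sp}/d$ over non-negative encoders is $-\beta_1^2+o(s^{-2})$. If $f\ge0$ and $\mathcal L_{\rm sp}(f)/d\le-\beta_1^2+\varepsilon$ with $0\le\varepsilon\le\beta_1^2$, then some permutation matrix $\Pi$ satisfies*
$$\frac1d\,\mathbb E\Big\|f(\mathcal G^A)-\frac{\Pi a^1}{\sqrt p}\Big\|^2=O\big(s^2(\varepsilon+d^{-\vartheta/2})\big).$$

The target has normalized squared norm $\beta_1$, so the relative error vanishes when $\varepsilon=o(s^{-2})$.

**Remark 1 (Comparison with earlier selection rules).** Suppose $\kappa>\beta_1$ and $d_0\ge d$. The top $d$ eigenfunctions then depend only on the dense latents (see (7)). Unconstrained spectral minimizers therefore carry no information about the sparse codes. Adding a ReLU at the output reverses this outcome.

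The ranking also differs from the score $\alpha\rho^2$ proposed for mean aggregation. For $(\alpha_1,\rho_1)=(0.6,0.5)$ and $(\alpha_2,\rho_2)=(0.2,1)$, that score prefers group 2. Yet $\beta_1>\beta_2$, so near-optimal encoders learn group 1.

**Remark 2 (Proof techniques and novelty).** The main new steps are a witness lemma, which reduces arbitrary labels to selected elements, and a reduction from product spaces to Poisson space. The witness lemma is in the spirit of the canonical Ramsey theorem (Erdős & Rado, 1950). The greedy bound that follows it is the argument of Bavarian et al. (2016), to which we add a remainder term. Using non-negativity to exclude rotations follows Wang et al. (2024).

**Theorem 3.4 (Downstream performance).** *Let $f$ be as in Theorem 3.3 with $\varepsilon=o(s^{-2})$. Draw $u^\star$ uniformly from $\{\pm1\}^d$, independently, and let $y=\mathrm{sign}\langle u^\star,U^1\rangle$. The error of the probe $\mathrm{sign}\langle\Pi u^\star,f(\mathcal G^A)\rangle$, averaged over $u^\star$, tends to*
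$$\frac1\pi\arcsin\big((1-\alpha_1)^{\rho_1K/2}\big).$$
*No classifier that sees the view and $u^\star$ has a smaller limiting error.*

## 4 THEORY-GUIDED NEIGHBORHOOD AGGREGATION

One aggregation rule attains both optimal losses:

1. Decode $z_u^1$ at each node of the view.
2. Keep a node if its code shares an active coordinate with that of another node in the view.
3. Let $\hat a$ be the coordinatewise maximum of the kept codes, or $0$ if none is kept.

The second step resembles the similarity-based neighbor selection of Anonymous (2027), but here it takes place inside the encoder.

**Lemma 4.1.** *Let $\varepsilon_0^2=Ke^{-\alpha_1^2s}+K^2s^2/d$. Then $\Pr(\hat a\ne a^1)\le\varepsilon_0^2$, and $\mathbb E|\hat a_j-a_j^1|=O(p\varepsilon_0)$ for each $j$.*

The asymptotically optimal non-negative encoder outputs $\hat a/\sqrt p$. The asymptotically optimal softmax encoder outputs the first active coordinate of $\hat a$. Both losses improve with $\rho_1K\log\frac1{1-\alpha_1}$, so in this model uncorrelated neighbors have no asymptotic cost.

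## 5 CONCLUSION

In the model studied here, the contrastive objective and the output nonlinearity determine the learned representation, whatever the architecture. For softmax outputs, this follows from a sharp inequality valid on every finite product space. It remains open to find the optimal error term in that inequality and to determine when gradient training reaches the optimum.

## OVERVIEW OF THE APPENDIX

Section A collects standard tools, and Section B outlines the proof of Theorem 3.1. Section C proves its Poisson version, and Section D deduces the theorem. Section E describes the positive-pair operator and proves Lemma 4.1. Sections F, G and H prove Theorems 3.2, 3.3 and 3.4.

## A PRELIMINARIES AND NOTATIONS

We use three standard facts (O'Donnell, 2014; Last & Penrose, 2017).

**Product spaces.** The Efron–Stein decomposition $F=\sum_SF_S$ is orthogonal. Keeping coordinate $i$ with probability $\gamma_i$, and resampling it otherwise, acts on $F_S$ as multiplication by $\prod_{i\in S}\gamma_i$. Hence $\mathrm{Stab}_\gamma(F)=\sum_kW_k\gamma^k$, where $W_k=\sum_{|S|=k}\mathbb E\|F_S\|^2$. For a code, $\sum_kW_k\le1$.

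**Poisson spaces.** Let $\eta=(\eta_j)$ be a finite vector of independent Poisson variables with means $\lambda=(\lambda_j)$. A *$\gamma$-pair* is $(\eta^0+\eta^1,\eta^0+\eta^2)$, where the three vectors are independent and Poisson with means $\gamma\lambda$, $(1-\gamma)\lambda$ and $(1-\gamma)\lambda$. The stability of $F$ under this pair is $S_\gamma(F)=\sum_kW_k\gamma^k$, where $W_k$ is the weight on Charlier polynomials of degree $k$. Degree one is spanned by the $\eta_j-\lambda_j$. Also,
$$\mathbb E[\eta_jG(\eta)]=\lambda_j\mathbb EG(\eta+e_j).\tag{1}$$
The items of a MinHash on this space are the events $\{\eta_j\ge1\}$.

**Gaussian hypercontractivity.** If $g,g'$ are $\kappa$-correlated standard Gaussian vectors, then $\mathbb E[h(g)h(g')]\le\|h\|_{1+\kappa}^2$.

**Lemma A.1.** *Let $G\in[0,1]$ have mean $\pi$. Suppose $\mathbb E[GZ]=\mathbb EZ^2=V$ and $\mathbb EZ^4\le3V^2+\theta^2V$. Then $V\le\pi(3\pi+\theta^2)^{1/4}$.*

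*Proof.* Cauchy–Schwarz gives $V\le\pi$. Hölder's inequality then gives $V\le\pi^{3/4}(3\pi^2+\theta^2\pi)^{1/4}$. ∎

**Lemma A.2.** *Consider a sequence of families of weights $w_\iota\ge0$, each family having total weight at most one. Each index $\iota$ has an integer degree $k(\iota)\ge0$, and $W_k$ is the total weight of degree $k$.*

*(a) If $\sum_kW_k\gamma^k\to J(\gamma)$ for all $\gamma$ in an open subinterval of $(0,1)$, then $W_k\to2^{-k}$ for every $k\ge1$.*

*(b) Suppose $W_k\to2^{-k}$ for every $k\ge1$. Fix $\gamma,c\in(0,1)$. Let $\mu_\iota\le\gamma^{k(\iota)}$ for all $\iota$, and call $\iota$ deficient if $\mu_\iota\le c\gamma^{k(\iota)}$. If $\sum_\iota\mu_\iota w_\iota\to J(\gamma)$, then the total deficient weight tends to zero.*

*Proof.* Note that $J(\gamma)=\sum_{k\ge1}2^{-k}\gamma^k$.

(a) By dominated convergence, every coordinatewise subsequential limit of $(W_k)$ has generating function $J$ on the interval. This determines its coefficients.

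(b) Since the total weight is at most one, $W_0\to0$ and the weight above degree $k$ is at most $2^{-k}+o(1)$. Thus $\sum_\iota\gamma^{k(\iota)}w_\iota\to J(\gamma)$. Subtracting the hypothesis gives $(1-c)\sum_{\text{deficient}}\gamma^{k(\iota)}w_\iota\to0$. So the deficient weight vanishes in each fixed degree, and the tail bound finishes the proof. ∎

## B PROOF SKETCH

**Stage 1.** A Poisson vector is a sum of exchangeable blocks. We draw both inputs from one stock of blocks and attach to each label a block that must be present for the label to be output. A greedy argument then bounds the stability by $J(\gamma)$.

**Stage 2.** Near-equality at $\gamma$ implies near-equality at every larger correlation. This forces $W_1\to1/2$. We read off a global priority order from the degree-one coefficients.

**Stage 3.** In a product space, the values that predict a label are rare and nearly Poisson. Labels that are predictable from the remaining variables have almost no weight below degree two in them. They contribute at rate $\gamma^2$, and $\gamma^2<J(\gamma)$.

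## C STABILITY ON POISSON SPACE

**Proposition C.1.** *Let $F$ be a code on a Poisson space with all cell masses at most $\delta\le\frac12$.*

*(a) $S_\gamma(F)\le J(\gamma)+C/\sqrt{\log(1/\delta)}$ for an absolute constant $C$.*

*(b) If $\gamma\in(0,1)$ is fixed, $\delta\to0$ and $S_\gamma(F)\to J(\gamma)$, then $W_k\to2^{-k}$ for all $k\ge1$, and $\mathbb E\|F-H\|^2\to0$ for some MinHashes $H$.*

### C.1 Witnesses

We may assume that $\delta$ is small. Let $L$ be the largest integer with $\delta<4^{-L(L+1)}$, so that $L\asymp\sqrt{\log(1/\delta)}$. Put $t=4^{-L}$ and $\ell=\lceil\gamma L\rceil$. Let $B_1,\dots,B_L$ be i.i.d. Poisson vectors with mean $\lambda/\ell$, and write $B_S=\sum_{i\in S}B_i$.

For $|S|\le\ell$, let $w_b(S)$ be the average of $F_b(B_S+\zeta)$ over $\zeta$, a sum of $\ell-|S|$ fresh blocks. Then $w_b(\emptyset)=\pi_b$. For $|I|=\ell$, we have $w_b(I)=F_b(B_I)$ and
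$$\mathbb E[w_b(S)\mid (B_i)_{i\in I}]=w_b(S\cap I).$$

Call $S$ *heavy for $b$* if $w_b(S)\ge t^{\ell+1-|S|}$. The empty set is never heavy. If $b$ has a heavy set, choose one of minimum size by a fixed rule, and let $c(b)$ be its least element. Otherwise choose $c(b)\in[L]$ arbitrarily. By appending $L$ zero coordinates to $F$, we may assume that $c$ is onto.

**Lemma C.2 (Witness lemma).** *For every $\ell$-subset $I\subseteq[L]$,*
$$\mathbb E\sum_bw_b(I)\,\mathbf 1\{w_b(I)\ge t,\ c(b)\notin I\}\le2^{-L}.$$

*Proof.* If $w_b(I)\ge t$, then $I$ is heavy, so a minimum heavy set $S$ was chosen. If also $c(b)\notin I$, then $S\not\subseteq I$, and the smaller set $S\cap I$ is not heavy.

Fix $S\not\subseteq I$ and condition on the blocks in $I$. If $S\cap I$ is not heavy, Markov's inequality bounds the conditional probability that $S$ is heavy by
$$\frac{w_b(S\cap I)}{t^{\ell+1-|S|}}\le t^{|S|-|S\cap I|}\le t.$$
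Multiply by $w_b(I)$, which the conditioning determines, and sum over $b$ and $S$. The total is at most $2^Lt=2^{-L}$. ∎

### C.2 Proof of Proposition C.1(a)

Let $I,I'$ be independent uniform $\ell$-subsets of $[L]$, and put $\Gamma=|I\cap I'|/\ell$. Given these subsets, $(B_I,B_{I'})$ is a $\Gamma$-pair. The function $\gamma\mapsto S_\gamma(F)$ is non-decreasing and convex, and $\mathbb E\Gamma=\ell/L\ge\gamma$. Hence
$$S_\gamma(F)\le\mathbb E\langle F(B_I),F(B_{I'})\rangle.$$

Put $\hat F_b(I)=w_b(I)\mathbf 1\{c(b)\in I\}$ and $\psi=\mathbb E_I\hat F(I)$. Replacing $F$ by $\hat F$ on one side of the inner product costs at most $t$ from entries below $t$. By Lemma C.2, the other entries cost at most $2^{-L}$. Therefore
$$S_\gamma(F)\le\mathbb E\|\psi\|^2+2^{2-L}.$$

Now fix the blocks. Let $b_i$ maximize $\psi_b$ subject to $c(b)=i$, and renumber the blocks so that $\psi_{b_1}\ge\psi_{b_2}\ge\cdots$. Let $q_i=\Pr(\min I=i)$ and $\psi^*=\sum_iq_ie_{b_i}$. Since $\hat F(I)$ is supported on labels with $c(b)\in I$,
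$$\|\psi\|^2=\mathbb E_I\langle\hat F(I),\psi\rangle\le\mathbb E_I\,\psi_{b_{\min I}}=\langle\psi^*,\psi\rangle .$$
It follows that $\|\psi-\psi^*\|^2\le\|q\|^2-\|\psi\|^2$.

By symmetry, $\|q\|^2=\Pr(\min I=\min I')=\mathbb EJ(\Gamma)$. We have $\mathrm{Var}\,\Gamma\le1/L$, and $J'\le2$ and $J''\le4$ on $[0,1]$. So $\|q\|^2\le J(\gamma)+4/L$. Altogether,
$$S_\gamma(F)+\mathbb E\|\psi-\psi^*\|^2\le J(\gamma)+4/L+2^{2-L}.\tag{2}$$
This proves (a). ∎

### C.3 Proof of Proposition C.1(b)

**The weights.** By (2), $\mathbb E\|\psi-\psi^*\|^2\to0$. For fixed blocks, let
$$\epsilon_i=\mathbb E_I\big[\mathbf 1\{\min I=i\}(1-\hat F_{b_i}(I))\big].$$
If $\min I>i$, then $\hat F_{b_i}(I)=0$. If $\min I=j<i$, then $\hat F_{b_i}(I)\le1-\hat F_{b_j}(I)$. Hence $\psi_{b_i}\le q_i-\epsilon_i+\sum_{j<i}\epsilon_j$, and induction gives $\sum_{i\le k}\epsilon_i\le2^k\|\psi-\psi^*\|$. Also $\sum_{i>k}\epsilon_i\le\Pr(\min I>k)\le(1-\gamma)^k$. Since $k$ is arbitrary,
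$$\mathbb E\,F_{b_{\min I}}(B_I)\to1.\tag{3}$$

Fix $\gamma'\in(\gamma,1)$ and let $\ell'=\lfloor\gamma'\ell\rfloor$. Since $\gamma(2-\gamma')<1$, we have $2\ell-\ell'\le L$ eventually. We can therefore draw $(I,I')$ uniformly among pairs of $\ell$-subsets with intersection size $\ell'$. Each subset is uniform, and their minima coincide with probability $J(\ell'/\ell)$. By (3),
$$S_{\gamma'}(F)\ge S_{\ell'/\ell}(F)\ge J(\gamma')-o(1).$$
Together with (a), this gives $S_{\gamma'}(F)\to J(\gamma')$. Lemma A.2(a) yields $W_k\to2^{-k}$.

**Small coefficients.** Let $\nabla_b(j)=\mathbb EF_b(\eta+e_j)-\pi_b\in[-\delta,1]$. By (1) and Bessel's inequality,
$$W_1=\sum_{b,j}\lambda_j\nabla_b(j)^2,\qquad\sum_j\lambda_j\nabla_b(j)^2\le\pi_b.$$
Put $\theta=\delta^{1/8}$ and $D_b=\{j:\nabla_b(j)>\theta\}$, so that $\lambda(D_b):=\sum_{j\in D_b}\lambda_j\le\pi_b/\theta^2$.

Apply Lemma A.1 to $G=F_b$ and $Z=\sum_{j\notin D_b}\nabla_b(j)(\eta_j-\lambda_j)$. The fourth cumulant of $Z$ is $\sum_{j\notin D_b}\lambda_j\nabla_b(j)^4\le\theta^2\mathbb EZ^2$, as required. Summing over $b$ shows that the pairs with $j\notin D_b$ contribute $o(1)$ to $W_1$.

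**The priority order.** Suppose $0\le u_b(j)\le\nabla_b(j)\mathbf 1_{D_b}(j)$ for all $b,j$. Then (1) gives
$$\sum_{b,j}\lambda_ju_b(j)^2\le\mathbb E\sum_bF_b(\eta)\sum_j\eta_ju_b(j)\le\mathbb E\sum_bF_b(\eta)\max_{j:\eta_j\ge1}u_b(j)+\sqrt\delta .\tag{4}$$
An empty maximum is zero. For the last step, let $N_b=\sum_{j\in D_b}\eta_j$. The inner sum exceeds the maximum by at most $N_b(N_b-1)$, and $\sum_b\mathbb EN_b(N_b-1)=\sum_b\lambda(D_b)^2\le\delta/\theta^4$.

Let $v_j=\max_b\nabla_b(j)\mathbf 1_{D_b}(j)$, attained at $b=\phi(j)$. Let $H$ be the MinHash that lists the indices with $v_j>0$ by decreasing $v_j$ and labels them by $\phi$.

Lay out consecutive intervals of lengths $\lambda_j$ on $[0,\infty)$ in this order. Realize these coordinates of $\eta$ as the interval counts of a unit-rate Poisson process $T_1<T_2<\cdots$. Let $v(x)$ equal $v_j$ on the interval of $j$, and zero beyond the intervals.

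Taking $u_b=\nabla_b\mathbf 1_{D_b}$ in (4) gives
$$\int_0^\infty v(x)e^{-x}dx=\mathbb Ev(T_1)\ge\tfrac12-o(1).$$
Since $\int v^2\le W_1\to\frac12$ and $\int e^{-2x}dx=\frac12$, we conclude that $v\to e^{-x}$ in $L^2[0,\infty)$.

Next take $u_b(j)=v_j\mathbf 1\{\phi(j)=b\}$. For any label other than the one that $H$ outputs, the maximum in (4) is at most $v(T_2)$. Thus
$$\mathbb E\big[(v(T_1)-v(T_2))(1-\langle F,H\rangle)\big]\le\mathbb Ev(T_1)-\int v^2+\sqrt\delta\to0 .$$
Since $T_1$ and $T_2$ have bounded densities, we may replace $v(T_1)-v(T_2)$ by $e^{-T_1}-e^{-T_2}$. This variable is positive and has a fixed law. Hence $\langle F,H\rangle\to1$ in probability, and $\mathbb E\|F-H\|^2\le2-2\mathbb E\langle F,H\rangle\to0$. ∎

## D PROOF OF THEOREM 3.1

We may assume that $\delta$ is small and that all values have positive probability. Note that $\pi_b\le\mathrm{Guess}(F)\le\delta$.

**Separating the predictive values.** Put $\theta=\delta^{1/4}$. Call $\{X_i=x\}$ an *item* if $\max_b\mathbb E[F_b\mid X_i=x]\ge\theta$. Let $p_i$ be the total probability of the items at coordinate $i$. Markov's inequality gives $p_i\le\delta^{3/4}$. Also $\sum_ip_i(\theta-\delta)^2\le W_1\le1$. Hence $\sum_ip_i^2\le4\delta^{1/4}$.

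Let $Z$ be the indicator vector of the items that occur. Independently, let $Y_i$ have the law of $X_i$ conditioned on no item occurring at $i$. We can generate $X$ from $(Z,Y)$ by using $Y_i$ wherever $Z$ has no item.

The pair $(X,X')$ arises in the same way from two independent pairs. The first is $(Z,Z')$, resampled coordinate by coordinate with parameter $\gamma$. The second is $(Y,Y')$, where $Y_i$ is kept with probability
$$\gamma_i=\frac\gamma{1-(1-\gamma)p_i}.$$
Indeed, $\gamma_i$ is the conditional probability that coordinate $i$ was kept, given that neither copy has an item there. If exactly one copy has an item, the other has the law of $Y_i$. Put $\bar\gamma=\max_i\gamma_i$, so that $\bar\gamma<1$ and $\bar\gamma=\gamma+O(\delta^{3/4})$.

**Poisson approximation.** Let $\eta$ be a Poisson vector indexed by the items, with means equal to their probabilities. At coordinate $i$, the laws of $(Z,Z')$ and of a Poisson $\gamma$-pair differ by $O(p_i^2)$ in total variation. To see this, note that in both laws an item of probability $\lambda$ occurs, to first order, in both copies with probability $\gamma\lambda$ and in one specified copy alone with probability $(1-\gamma)\lambda$. The total variation distance over all coordinates is thus $O(\delta^{1/4})$, uniformly in $\gamma$.

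Define $\tilde F(\eta,y)$ as the value of $F$ on the input generated by $(\eta,y)$ if $\eta$ has at most one point per coordinate. Set it to $0$ otherwise. Let $T$ be the Poisson $\gamma$-noise operator and $R$ the noise operator of $(Y,Y')$. Then
$$\mathrm{Stab}_\gamma(F)=\langle\tilde F,(T\otimes R)\tilde F\rangle+O(\delta^{1/4}).$$
On configurations with at most one point per coordinate, the law of $\eta$ is at most $\prod_ie^{-p_i}/(1-p_i)\le2$ times that of $Z$. Since $Y_i$ never takes an item value,
$$\mathbb E[\tilde F_b\mid Y_i]\le2(p_i+\theta)\le4\theta.$$

**Labels predicted by $Y$.** Let $\theta'=\sqrt\theta$ and $E_b=\{y:\mathbb E_\eta\tilde F_b(\eta,y)>\theta'\}$. Then $\Pr(Y\in E_b\mid Y_i)\le4\theta'$. Split $\tilde F=F^{\rm s}+F^{\rm l}$, where $F_b^{\rm l}=\tilde F_b\mathbf 1_{E_b}(y)$. Let $P$ project onto degree at most one in $y$.

Fix $\eta$ and $b$, and let $G=F_b^{\rm l}(\eta,\cdot)$. Its mean is at most $4\theta'$. Its degree-one part is a sum of independent centered terms, each bounded by $4\theta'$, so Lemma A.1 applies. Summing over $b$ and averaging over $\eta$ gives
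$$\mathbb E\|PF^{\rm l}\|^2=O(\theta'^{1/4})=O(\delta^{1/32}).$$

Write $G_y=G(\cdot,y)$ and $\|G\|_T^2=\mathbb E_yS_\gamma(G_y)$. The projection $P$ contracts this norm, so $\|P\tilde F\|_T\le\|F^{\rm s}\|_T+O(\delta^{1/64})$. For each $y$, the two parts of $\tilde F$ use disjoint labels, so $\|\tilde F\|_T^2=\|F^{\rm s}\|_T^2+\|F^{\rm l}\|_T^2$. Moreover, $R\preceq\bar\gamma^2\mathrm{Id}+(1-\bar\gamma^2)P$.

Let $\varphi=\sum_bF_b^{\rm l}$. Non-negativity gives $S_\gamma(F^{\rm l}_y)\le S_\gamma(\varphi_y)$. Combining these facts,
$$\mathrm{Stab}_\gamma(F)\le\mathbb E_y\big[S_\gamma(F_y^{\rm s})+\gamma^2S_\gamma(\varphi_y)\big]+O(\delta^{1/64}).\tag{5}$$

**Proof of (a).** Take an independent Poisson vector $\zeta$ with $M$ coordinates of mean $\theta'$. Let $H_0$ be a MinHash on it with distinct labels. The first point of the union of a $\gamma$-pair is shared with probability $J(\gamma)$, so $S_\gamma(H_0)\ge J(\gamma)(1-e^{-M\theta'})$.

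For each $y$, the concatenation $\big(F^{\rm s}_y(\eta),\ \varphi_y(\eta)H_0(\zeta)\big)$ is a Poisson code with cell masses at most $\theta'$. Apply Proposition C.1(a) and let $M\to\infty$:
$$S_\gamma(F_y^{\rm s})+J(\gamma)S_\gamma(\varphi_y)\le J(\gamma)+O\big(1/\sqrt{\log(1/\delta)}\big).\tag{6}$$
Since $J(\gamma)-\gamma^2=\gamma(1-\gamma)^2/(2-\gamma)>0$, (5) and (6) prove (a).

**Proof of (b).** Near-equality in (5) and (6) forces $\mathbb E_yS_\gamma(\varphi_y)\to0$. Since $S_\gamma(\varphi_y)\ge(\mathbb E_\eta\varphi_y)^2$, we get $F^{\rm l}\to0$ in $L^2$.

It also forces $S_\gamma(F^{\rm s}_y)\to J(\gamma)$ in probability over $y$. Proposition C.1(b) holds along every sequence of codes, so $\mathbb E_yW_k(F^{\rm s}_y)\to2^{-k}$.

Apply Lemma A.2(b) to the decomposition of $F^{\rm s}$ under $T\otimes R$, with degree measured in $\eta$. Every component that is non-constant in $y$ is eventually deficient, with $c=(1+\gamma)/2$. Therefore $\tilde F-\bar F\to0$ in $L^2$, where $\bar F(\eta)=\mathbb E_yF^{\rm s}(\eta,y)$.

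The code $\bar F$ has cell masses at most $\theta'$, and $S_\gamma(\bar F)\to J(\gamma)$. By Proposition C.1(b), it is close to a MinHash $H$. The total variation bound then gives $\mathbb E\|F(X)-H(Z)\|^2\to0$. Every item has probability at most $\delta^{3/4}$. ∎

The same comparison gives $\mathrm{Stab}_{\gamma'}(F)=S_{\gamma'}(\bar F)+o(1)\to J(\gamma')$ for all $\gamma'\in(0,1)$. Lemma A.2(a) yields the following.

**Corollary D.1.** *Under the hypotheses of Theorem 3.1(b), $W_k(F)\to2^{-k}$ for every $k\ge1$. In particular, $\mathbb E\|F\|^2\to1$.*

## E THE POSITIVE-PAIR OPERATOR

For a view, let $g=\sum_u\xi_u/\sqrt{K^2+K\sigma^2}$. The two views give $\kappa$-correlated standard Gaussian vectors.

Given $(a,g)$, a view is independent of $(U,\xi)$ and of the other view. Indeed, if $a_j=0$, no correlated node displays feature $j$. If $a_j=1$, the displays are independent Bernoulli variables conditioned not to all vanish. The residuals $\xi_u-K^{-1}\sum_{u'}\xi_{u'}$ are independent of $(\xi,g)$. Consequently,
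$$\mathrm{Ag}(f)=\mathrm{Ag}(\mathbb E[f\mid a,g]).$$

For $j$ in group $r$, the bit $a_j$ has mean $\beta_rp$. It equals one in both views with probability $\beta_r^2p$. Its standardization $\chi_j$ therefore has cross-view correlation $\tilde\beta_r=\beta_r(1-p)/(1-\beta_rp)\le\beta_r$.

Products of distinct $\chi_j$ with normalized Hermite polynomials in $g$ form an orthonormal basis for the functions of $(a,g)$. This basis diagonalizes $\mathrm{Ag}$. An element with $k_r$ factors from group $r$ and Hermite degree $k_0$ has eigenvalue
$$\tilde\beta_1^{\,k_1}\tilde\beta_2^{\,k_2}\kappa^{k_0}.\tag{7}$$
In particular, $\sqrt{\mathrm{Ag}}$ is a seminorm bounded by the $L^2$ norm.

**Proof of Lemma 4.1.** Two nodes correlated for group 1 share no coordinate with probability $(1-\alpha_1^2p)^d\le e^{-\alpha_1^2s}$. A pair that includes an uncorrelated node shares some coordinate with probability at most $dp^2$. So, except with probability $\varepsilon_0^2$, the kept nodes are exactly the correlated ones.

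Moreover, $\|\hat a-a^1\|_1\le\sum_u\|z^1_u\|_1$, and this sum has $L^2$ norm $O(s)$. Cauchy–Schwarz and symmetry among the $d$ coordinates give the second claim. ∎

## F PROOF OF THEOREM 3.2

**Attainability.** Let $f=e_j$ for the first $j$ with $\hat a_j=1$, and let $f$ be uniform if $\hat a=0$. The first group-1 coordinate visible in either view is visible in both with probability $\beta_1^2/(2\beta_1-\beta_1^2)=J(\beta_1)$. Such a coordinate exists with probability $1-o(1)$. By Lemma 4.1, $\mathrm{Ag}(f)\ge J(\beta_1)-o(1)$.

Also $\|\mathbb Ef\|^2\le\max_b\mathbb Ef_b\le(K+1)p$. Jensen's inequality and the bound $e^{x/\tau}\le1+xe^{1/\tau}$ on $[0,1]$ give
$$\mathcal L_{\rm nce}(f)\le-\mathrm{Ag}(f)+\tau\log\Big(1+e^{1/\tau}\big(\tfrac1{N+1}+(K+1)p\big)\Big)\le-J(\beta_1)+o(1).$$

**Removing frequent outputs.** Now let $f$ be any softmax encoder, and put $\delta=\sqrt\tau$. Let $f^\circ$ keep the coordinates with $\mathbb Ef_b\le\delta$ and set the others to zero. Let $Q$ be $(f-f^\circ)(\mathcal G^A)$, rounded down to multiples of $\tau$. It takes at most $M=(1+1/\tau)^{1/\delta}$ values.

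For a fixed vector $q$, define
$$R(q)=\frac{e^{\langle q,f^{(0)}\rangle/\tau}}{\frac1{N+1}\sum_{i=0}^Ne^{\langle q,f^{(i)}\rangle/\tau}}.$$
The $f^{(i)}$ are i.i.d., so $\mathbb ER(q)=1$. Hence $\mathbb E\log R(Q)\le\log\mathbb E\sum_qR(q)\le\log M$.

We have $\langle f^A,f^{(i)}\rangle\ge\langle Q,f^{(i)}\rangle$ for every $i$, and
$$\langle f^A,f^{(0)}\rangle\le\langle Q,f^{(0)}\rangle+\tau+\langle f^\circ(\mathcal G^A),f^\circ(\mathcal G^B)\rangle.$$
Therefore
$$-\mathcal L_{\rm nce}(f)\le\mathrm{Ag}(f^\circ)+\tau+\sqrt\tau\log(1+1/\tau).$$

**Removing outputs predicted by the dense features.** Let $F^\circ=\mathbb E[f^\circ\mid a,g]$, whose cell masses $\pi_b$ are at most $\delta$. Put $\delta'=\delta^{\vartheta/4}$ and $E_b=\{g:\mathbb E[F_b^\circ\mid g]>\delta'\}$. Let $F_b=F^\circ_b\mathbf 1\{g\notin E_b\}$. Since $2/(1+\kappa)=1+\vartheta$, hypercontractivity gives
$$\mathrm{Ag}(F^\circ-F)\le\sum_b\Pr(g\in E_b)^{1+\vartheta}\le\sum_b(\pi_b/\delta')^{1+\vartheta}\le\delta^{\vartheta/2}.$$

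For every $g$, the code $F(\cdot,g)$ has cell masses at most $\delta'$. Each $a_j$ is nonzero with probability at most $p$, so $\mathrm{Guess}(F(\cdot,g))\le p+\delta'$. By (7) and Theorem 3.1(a),
$$-\mathcal L_{\rm nce}(f)-o(1)\le\mathrm{Ag}(F)\le\mathbb E_g\mathrm{Stab}_{\beta_1}(F(\cdot,g))\le J(\beta_1)+o(1).\tag{8}$$
The errors are uniform in $f$, so this determines the limiting infimum.

**Near-minimizers.** Suppose $\mathcal L_{\rm nce}(f)\to-J(\beta_1)$. Every term in (8) then tends to $J(\beta_1)$. The last bound holds for each $g$, so $\mathrm{Stab}_{\beta_1}(F(\cdot,g))\to J(\beta_1)$ in probability. Corollary D.1 gives $\mathbb E_gW_k(F(\cdot,g))\to2^{-k}$.

Apply Lemma A.2(b) to the eigenvalues (7), with $\gamma=\beta_1$, degree $k_1+k_2$ and $c=\max(\beta_2/\beta_1,\kappa)$. Every basis element that involves $a^2$ or $g$ is deficient. Hence $F-\bar F\to0$ in $L^2$, where $\bar F=\mathbb E[F\mid a^1]$.

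Now $\mathrm{Guess}(\bar F)\le p+\delta$ and $\mathrm{Stab}_{\beta_1}(\bar F)\to J(\beta_1)$. Theorem 3.1(b) provides MinHashes $H(a^1)$ with $\bar F-H\to0$ in $L^2$. Their items have vanishing probabilities, so they have the form $\{a_j^1=1\}$.

By Corollary D.1, $\mathbb E\langle f,H\rangle\ge\mathbb E\langle\bar F,H\rangle\to1$. Thus $\mathbb E\|f-H\|^2\to0$. Finally, $\|\mathbb Ef\|\le\|\mathbb E\bar F\|+o(1)\le\sqrt\delta+o(1)$. ∎

## G PROOF OF THEOREM 3.3

**Lemma G.1.** *Let $V$ be a square matrix with non-negative entries, and let $\zeta=\|VV^\top-I\|_F^2$. Then $\|V-\Pi\|_F^2=O(\zeta)$ for some permutation matrix $\Pi$, with an absolute implied constant.*

*Proof.* We also have $\zeta=\|V^\top V-I\|_F^2$. Let column $j$ have squared norm $n_j$ and largest entry $M_j$, in row $b(j)$. Then $\sum_j(n_j-1)^2\le\zeta$. By non-negativity,
$$\zeta\ge\sum_{b\ne b'}\sum_jV_{bj}^2V_{b'j}^2\ge\sum_jn_j(n_j-M_j^2).$$
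So all but $O(\zeta)$ columns satisfy $|n_j-1|\le\frac14$ and $n_j-M_j^2\le\frac14$. Two such columns with the same $b(j)$ have inner product at least $\frac12$. After discarding $O(\zeta)$ more columns, $j\mapsto b(j)$ is therefore injective. Extend it to a permutation.

A retained column contributes
$$(n_j-M_j^2)+(M_j-1)^2\le2(n_j-M_j^2)+2(n_j-1)^2$$
to $\|V-\Pi\|_F^2$. A discarded column contributes at most $n_j+1\le3+(n_j-1)^2$. Both sums are $O(\zeta)$. ∎

Write $\beta=\beta_1$ and $\Sigma=\mathbb E[ff^\top]$, so that $\mathcal L_{\rm sp}(f)=\|\Sigma\|_F^2-2\,\mathrm{Ag}(f)$.

**Attainability.** For $f=\hat a/\sqrt p$, Lemma 4.1 gives $\Sigma_{jj}=\beta+O(\varepsilon_0)$ and $\mathrm{Ag}(f)=d(\beta^2+O(\varepsilon_0))$. Two given coordinates are both displayed in a view with probability at most $K^2p^2$. The off-diagonal entries of $\Sigma$ are thus at most $K^2p$. Hence
$$\mathcal L_{\rm sp}(f)/d=-\beta^2+O(\varepsilon_0+s^2/d)=-\beta^2+o(s^{-2}).$$

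**Lower bound.** It suffices to consider $f\ge0$ with $\mathcal L_{\rm sp}(f)\le0$. Since $\mathrm{Ag}(f)\le\mathrm{tr}\,\Sigma\le\sqrt d\,\|\Sigma\|_F$, we obtain $\|\Sigma\|_F\le2\sqrt d$ and $\mathrm{tr}\,\Sigma\le2d$. The mean $\mu=\mathbb Ef$ satisfies $\|\mu\|^2\le\|\Sigma\|_{\rm op}\le2\sqrt d$.

Let $h=\mathbb E[f\mid g]$. Non-negativity gives $\|h_b\|_1=\mu_b$. By hypercontractivity, interpolation between $L^1$ and $L^2$, and Hölder's inequality,
$$\mathrm{Ag}(h)\le\sum_b\mu_b^{2\vartheta}\|h_b\|_2^{2-2\vartheta}\le\|\mu\|^{2\vartheta}(\mathrm{tr}\,\Sigma)^{1-\vartheta}\le2d^{1-\vartheta/2}.$$

Let $\chi$ be the vector of standardized coordinates of $a^1$. Put $A=\mathbb E[f\chi^\top]$ and
$$\mathcal E=\mathbb E\|f-A\chi\|^2=\mathrm{tr}\,\Sigma-\|A\|_F^2.$$
Apart from the functions of $g$ and the coordinates of $\chi$, every basis element in (7) has eigenvalue at most $\beta'=\max(\beta_2,\beta^2,\kappa\beta)<\beta$. Hence $\mathrm{Ag}(f)\le\mathrm{Ag}(h)+\beta\,\mathrm{tr}\,\Sigma-(\beta-\beta')\mathcal E$. This gives
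$$\mathcal L_{\rm sp}(f)\ge-d\beta^2+\|\Sigma-\beta I\|_F^2+2(\beta-\beta')\mathcal E-4d^{1-\vartheta/2}.\tag{9}$$
Together with attainability, this proves the claim about the infimum.

**Near-minimizers.** Let $\Delta=d(\varepsilon+d^{-\vartheta/2})\ge1$. By (9), both $\|\Sigma-\beta I\|_F^2$ and $\mathcal E$ are $O(\Delta)$. Since $0\preceq AA^\top\preceq\Sigma$,
$$\|AA^\top-\beta I\|_F^2\le\|\Sigma-\beta I\|_F^2+2\beta\mathcal E=O(\Delta).$$
Both $\|A\|_{\rm op}^2$ and $\|\mu\|^2$ are at most $\|\Sigma\|_{\rm op}=O(\sqrt\Delta)$.

Define
$$V=\frac{\mathbb E[f\,(a^1)^\top]}{\sqrt{\beta p(1-\beta p)}}=A+\sqrt{\frac{\beta p}{1-\beta p}}\;\mu\mathbf 1^\top .$$
This matrix is non-negative, and $\|V-A\|_F^2=O(s\sqrt\Delta)$. Consequently,
$$\|VV^\top-AA^\top\|_F\le2\|A\|_{\rm op}\|V-A\|_F+\|V-A\|_F^2=O(s\sqrt\Delta).$$
Apply Lemma G.1 to $V/\sqrt\beta$. It gives a permutation matrix with $\|A-\sqrt\beta\,\Pi\|_F^2=O(s^2\Delta)$.

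Finally, $\mathbb E\|\sqrt\beta\chi-a^1/\sqrt p\|^2=O(s)$ and $\mathbb E\|f-A\chi\|^2=O(\Delta)$. The triangle inequality yields $\mathbb E\|f-\Pi a^1/\sqrt p\|^2=O(s^2\Delta)$. ∎

## H PROOF OF THEOREM 3.4

Averaging over the signs $u^\star$ and applying Theorem 3.3 gives
$$\mathbb E\big(\sqrt p\langle\Pi u^\star,f\rangle-\langle u^\star,a^1\rangle\big)^2=p\,\mathbb E\|f-\Pi a^1/\sqrt p\|^2=o(s).$$
By the central limit theorem, $\langle u^\star,a^1\rangle/\sqrt s$ converges in law to $\mathcal N(0,\beta_1)$. The probe therefore agrees with $\mathrm{sign}\langle u^\star,a^1\rangle$ with probability $1-o(1)$.

Given $(u^\star,a^1)$, the coordinates of $U^1$ outside the support of $a^1$ are independent Bernoulli variables with mean $p(1-\beta_1)/(1-\beta_1p)$. So, in probability, $\langle u^\star,U^1-a^1\rangle/\sqrt s$ has conditional mean $o(1)$ and conditional variance $1-\beta_1+o(1)$. Its summands are bounded by $s^{-1/2}$. Its conditional law thus converges in probability to $\mathcal N(0,1-\beta_1)$.

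The view carries no further information about $U^1$ once $a^1$ is given. Hence $\mathrm{sign}\langle u^\star,a^1\rangle$ is asymptotically Bayes optimal. Its limiting error is the probability that two centered Gaussians with correlation $\sqrt{\beta_1}$ have opposite signs, which is
$$\frac1\pi\arccos\sqrt{\beta_1}=\frac1\pi\arcsin\big((1-\alpha_1)^{\rho_1K/2}\big).\qquad∎$$
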